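\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Chat}{\widehat C_n}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Optimal Inference in Regression Discontinuity Designs\\ When Some Unknown Covariate Adjustment Is Valid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sharp regression discontinuity designs under a single structural condition: for some unknown vector $\gamma$, the adjusted outcome $Y-Z^\top\gamma$ has a smooth conditional mean on each side of the cutoff. The conditional means of the outcome and of the covariates may be discontinuous anywhere, including at the cutoff. The condition covers the standard design and linear selection on observables. It also covers sorting on latent variables that the covariates measure with error, where least squares adjustment is inconsistent. We construct a confidence interval with guaranteed coverage in this model. We then determine the optimal length, up to logarithmic factors, through an explicit information matrix that records how irregular the covariates are at each scale. The interval attains this length without knowing the matrix. In particular, for arbitrarily rough covariates it shrinks at the classical rate, up to a factor $\sqrt{\log n}$, at almost every cutoff. When the covariates jump at the cutoff, their irregularities elsewhere identify the effect, and we find the optimal rates.
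\end{abstract}

\noindent\textbf{Keywords:} Regression discontinuity design, covariates, honest confidence intervals, latent confounding, minimax rates

\section{Introduction}

In a regression discontinuity (RD) design, a unit is treated when its running variable $X$ exceeds a cutoff. If the mean potential outcomes vary smoothly with $X$, the jump in the mean of the observed outcome $Y$ is a causal effect. Hahn et al.\ (2001) formalize this argument and study local linear estimation. Calonico et al.\ (2014) give bias-corrected confidence intervals, and Armstrong and Koles\'ar (2018) give intervals that are valid and nearly optimal over a smoothness class. Smoothness can fail, however. Units sort around the cutoff (Gerard et al.\ 2020), atypical units heap at round numbers (Barreca et al.\ 2016), and family background varies with the season of birth (Buckles and Hungerman 2013).

Such irregularities often show up in the covariates $Z$, so one would like to use the covariates to remove them. The standard theory of covariate adjustment excludes this use. Calonico et al.\ (2019) require the conditional means of both $Y$ and $Z$ to be smooth, and the covariates serve to lower the variance. Kramer and Krei\ss{} (2023) ask how few assumptions this estimator needs. They still require three one-sided derivatives of both conditional means, and no jump in the covariates. Confounding enters their analysis as a free sensitivity parameter. Yet their leading bias depends on a single curve, the conditional mean of $Y-Z^\top\tilde\gamma$, where $\tilde\gamma$ is the least squares coefficient.

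This observation suggests assuming smoothness of one adjusted outcome and of nothing else. We suppose that, for \emph{some unknown} $\gamma$,
\begin{equation}\label{eq:intro}
x\mapsto \E(Y-Z^\top\gamma\mid X=x)\quad\text{has $k$ bounded derivatives on each side of the cutoff,}
\end{equation}
and we ask for the jump $\tau$ of this function. The vector $\gamma$ need not equal $\tilde\gamma$ and need not be identified. The reason that inference is possible is simple. Where the covariate means are rough, a wrong $\gamma$ leaves visible roughness in the adjusted outcome and can be rejected. Where they are smooth, a wrong $\gamma$ does little harm. The difficulty lies between these cases, because the covariate means are unknown and may be rough at any scale and to any degree.

Our main theorem covers the whole range. We construct one interval that is valid for every distribution satisfying \eqref{eq:intro} with given bounds. Its length is governed by an explicit information matrix, and no valid interval improves on it by more than logarithmic factors over the distributions with the same pattern of irregularity. There are three consequences. First, the weaker assumption costs nothing in rate when the covariates are smooth: the length is of the classical order $n^{-k/(2k+1)}$. Second, for arbitrarily rough covariates the same order is reached at almost every cutoff, up to a factor $\sqrt{\log n}$, and coverage holds at every cutoff. Third, noisy covariates can repair a design in which they are imbalanced. For $k=2$ and one covariate that jumps at the cutoff, the optimal rate is $n^{-2/5}$ if its mean has a second jump, $n^{-1/5}$ if it has a kink elsewhere, and $n^{-3/8}$ if it is as rough as a Brownian path.

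The literature on covariates in RD designs is large; see Cattaneo et al.\ (2021). Krei\ss{} and Rothe (2023), Noack et al.\ (2026) and Ma et al.\ (2026) treat high-dimensional, flexible and generic adjustments, all for balanced covariates. Fr\"olich and Huber (2019) allow imbalance under selection on observables. Closest in aim are Singh and Stewart (2025), who correct for a latent confounder by means of a placebo outcome and a separate placebo treatment. We need no second proxy, because the running variable plays that role, but we rely on linearity. Freyaldenhoven et al.\ (2019) use a noisy proxy in a related way in event studies. Condition \eqref{eq:intro} is a common feature restriction in the sense of Engle and Kozicki (1993), and identification from fine scales also appears in spatial statistics (Guan et al.\ 2023). We know of no earlier theory of RD inference under \eqref{eq:intro}. Our tools include test inversion (Anderson and Rubin 1949), split-sample cross products (Angrist and Krueger 1995), majority voting (Nemirovsky and Yudin 1983) and random-sign priors (Ingster and Suslina 2003). One term of our information matrix corresponds to the threshold for many weak instruments (Mikusheva and Sun 2022).

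Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:main} contains the assumptions, the main theorem with its proof, and the consequences. The proof rests on four propositions, which are established in Section~\ref{sec:props}. Supporting lemmas are in the appendices.

\section{Setup and Notation}\label{sec:setup}

We observe $n$ independent copies of $(X,Y,Z)\sim P$, with $X,Y\in\R$ and $Z\in\R^p$. The cutoff is zero, and we use the observations with $X\in[-1,1)$. The integers $p,k\ge1$ are fixed. Put
\[
V=(Y,Z^\top)^\top,\qquad D(x)=\mathbf 1(x\ge0)\,(1,x,\dots,x^{k-1})^\top,\qquad L=\log n,\qquad \eps_n=n^{-k/(2k+1)}.
\]
We write $|u|$ for the Euclidean norm, $|u|_S=(u^\top Su)^{1/2}$ for positive semidefinite $S$, and $e$ for the first unit vector. For finite sets and intervals, $|\cdot|$ is the cardinality and the length. If $g^{(k-1)}$ is Lipschitz, $\|g\|_k$ is the largest essential supremum of $|g|,|g'|,\dots,|g^{(k)}|$ on $[-1,1]$. For a random vector $A$, let $\mu_A(x)=\E(A\mid X=x)$.

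\begin{definition}[Cells]
Let $N=2^J$ be the smallest power of two with $N\ge n^{2/3}$. The cells are the $2N$ intervals $[i/N,(i+1)/N)$ in $[-1,1)$. For $x$ in a cell $I$, put $\bar\mu_A(x)=\E(A\mid X\in I)$. We write $x_N=\lfloor Nx\rfloor/N$.
\end{definition}

We measure irregularity by wavelet contrasts of the cell means. Fix a Daubechies scaling function $\phi$ and wavelet $\psi$ of class $C^k$, both supported on $[0,R]$ with $R$ an integer, such that $\psi$ has at least $k$ vanishing moments (Daubechies 1992).

\begin{definition}[Contrasts]
For $\lambda=(j,l)$ with $j<J$, let $\psi_\lambda(x)=2^{j/2}\psi(2^jx-l)$ and
\[
\tilde w_\lambda(x)=\int\psi_\lambda(x+u/N)\phi(u)\,du,\qquad w_\lambda(x)=\tilde w_\lambda(x_N),\qquad I_\lambda=[l2^{-j},(l+R)2^{-j}).
\]
Let $\Lambda$ be the set of indices with $j_1:=\lceil\log_2R\rceil\le j<J$ and $I_\lambda\subset[-1,1)$. We call $j$ the level of $\lambda$, and $\lambda$ a \emph{cutoff index} if $0$ is an interior point of $I_\lambda$. For $\lambda\in\Lambda$, define
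\[
v_\lambda=\begin{pmatrix}y_\lambda\\ z_\lambda\end{pmatrix}=\int w_\lambda(x)\bar\mu_V(x)\,dx,\qquad d_\lambda=\int w_\lambda(x)D(x_N)\,dx,\qquad r_\lambda=\begin{pmatrix}d_\lambda\\ z_\lambda\end{pmatrix}.
\]
\end{definition}

The $w_\lambda$ are the usual discrete wavelets, written as step functions. They are orthonormal, and $d_\lambda=0$ unless $\lambda$ is a cutoff index (Lemma~\ref{lem:wave}). Let $j_0=\lceil(\log_2n)/(2k+1)\rceil$, so that $2^{-j_0}$ is the classical bandwidth. Let $\Lambda_0$ consist of the cutoff indices of levels $j_0,\dots,j_0+k-1$. There are at most $kR$ of them.

\begin{definition}[Blocks]
A block is a set of consecutive indices of one level that contains no cutoff index. For any set $B\subset\Lambda$ of indices of level $j$, put
\[
G_B=\sum_{\lambda\in B}z_\lambda z_\lambda^\top,\qquad S_B=\sum_{\lambda\in B}v_\lambda v_\lambda^\top,\qquad b_B^2=|B|\,2^{-j(2k+1)}+\frac1n,
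\]
and write $b_\lambda=b_{\{\lambda\}}$.
\end{definition}

\section{Optimality of the Confidence Interval}\label{sec:main}

We first state the model. We then define the interval, prove the main theorem and draw its consequences.

\subsection{Assumptions}

The positive constants $M$ and $\sigma$ below are known, as is usual in the finite-sample theory of honest inference (Armstrong and Koles\'ar 2018).

\begin{assumption}[Some adjustment is valid]\label{as:1}
There are $\theta=(t^\top,\gamma^\top)^\top\in\R^{k+p}$ with $|\theta|\le M$ and a function $g$ with $\|g\|_k\le M$ such that
\[
\E(Y-Z^\top\gamma\mid X)=D(X)^\top t+g(X)\quad\text{almost surely on }\{-1\le X<1\}.
\]
\end{assumption}

The target is $\tau=e^\top\theta$. The other entries of $t$ allow the derivatives to jump, so this is \eqref{eq:intro} with explicit bounds. If $Z$ is predetermined and the adjusted potential outcomes $Y(0)-Z^\top\gamma$ and $Y(1)-Z^\top\gamma$ have smooth conditional means, then $\tau=\E(Y(1)-Y(0)\mid X=0)$. For large enough $M$, the assumption holds in each of the following cases, and the researcher need not know which one applies.
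\begin{itemize}
\item The design is valid without covariates. Then $\gamma=0$ works, even if the treatment affects $Z$.
\item Selection is on observables, with $\E(Y\mid X,Z)=D(X)^\top t+g(X)+Z^\top\gamma$.
\item Units sort in an arbitrary way on a latent vector $U$, and
\[
Y=D(X)^\top t+g(X)+U^\top a+\text{error},\qquad Z=AU+\text{error}.
\]
The errors have mean zero given $X$ and may be correlated, and $A$ has full column rank. Any solution of $A^\top\gamma=a$ works.
\end{itemize}

\begin{assumption}[Noise]\label{as:2}
$\mathrm{Cov}(V\mid X\in I)\preceq\sigma^2\Id$ for every cell $I$ of positive probability.
\end{assumption}

This holds for all $n$ if $\E(|V|^2\mid X)\le\sigma^2$. No higher moments are needed.

\begin{assumption}[Design]\label{as:3}
$P(X\in I)\ge c_0/N$ for every cell $I$, where $0<c_0\le1/2$.
\end{assumption}

The running variable may have atoms, and its density may jump. This assumption is used for the length of the interval and not for its coverage.

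An interval $C_n$ is \emph{honest} if $P(e^\top\theta\in C_n)\ge1-\alpha$ for every pair $(P,\theta)$ that satisfies the three assumptions. Here $\alpha\in(0,1/2)$ is fixed. Unless a particular law is being discussed, the constants $c,C$, the constants implied by $\lesssim$, $\asymp$ and $O_P$, and all $o(1)$ terms depend only on $k,p,M,\sigma,c_0,\alpha$ and the wavelet. We take $n$ large in terms of these quantities.

\subsection{Main Theorem}

Let $F=\lceil4\log(12N^2n/\alpha)\rceil$, and let $m$ be the smallest cell count divided by $2F$, rounded down. If $m=0$, set $\Chat=[-M,M]$. Otherwise deal the first $2Fm$ observations of each cell into $2F$ folds of size $m$. Let $\hat v_\lambda^{(f)}$ be $v_\lambda$ computed from the cell averages of fold $f$, and let $\hat v_\lambda$ be its average over all folds. Put
\[
s_0^2=\frac{\sigma^2}{Nm},\qquad s=8(p+1)s_0,\qquad s_1^2=\frac{(p+1)kR\,s_0^2}{F\alpha},\qquad u_\gamma=\begin{pmatrix}1\\-\gamma\end{pmatrix},
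\]
and let $M_1=c_kM$, with $c_k$ from Lemma~\ref{lem:bias}. For a block $B$ and $f\le F$, let $\widehat S_B^{(f)}=\sum_{\lambda\in B}\hat v_\lambda^{(f)}(\hat v_\lambda^{(F+f)})^\top$. A positive semidefinite matrix $S$ is \emph{$(B,f)$-compatible} if
\begin{equation}\label{eq:compat}
\big|u^\top(\widehat S_B^{(f)}-S)v\big|\le s^2|B|^{1/2}|u||v|+s\big(|u||v|_S+|v||u|_S\big)\quad\text{for all }u,v\in\R^{p+1}.
\end{equation}

\begin{definition}[Confidence interval]
A vector $\theta=(t^\top,\gamma^\top)^\top$ with $|\theta|\le M$ is \emph{accepted} if it passes three tests.
\begin{itemize}
\item[(T1)] For each $\lambda\in\Lambda$, more than half of the $f\le F$ satisfy $|u_\gamma^\top\hat v_\lambda^{(f)}-d_\lambda^\top t|\le M_1b_\lambda+(1+M)s$.
\item[(T2)] For each block $B$, more than half of the $f\le F$ admit a $(B,f)$-compatible $S$ with $|u_\gamma|_S\le M_1b_B$.
\item[(T3)] For each $\lambda\in\Lambda_0$, we have $|u_\gamma^\top\hat v_\lambda-d_\lambda^\top t|\le M_1b_\lambda+(1+M)s_1$.
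\end{itemize}
The interval $\Chat$ is the closed convex hull of the first coordinates of the accepted vectors.
\end{definition}

The conditions are semialgebraic, so $\Chat$ is measurable. Test (T1) uses irregularities that are visible one at a time. Test (T2) pools those that are too small to be seen individually. Test (T3) only removes a logarithm from the classical rate.

\begin{definition}[Signature and information]
A \emph{partition} $\cP$ divides $\Lambda$ into singletons and into blocks with more than $p$ elements. The \emph{$\cP$-signature} of $P$ consists of the vectors $z_\lambda$ for the singletons and the matrices $G_B$ for the blocks. Define
\[
H_B=G_B\Big(b_B^2G_B+\frac{|B|}{n^2}\Id\Big)^{-1}G_B,\qquad
\cI_n=\Id+\sum_{\text{singletons }\lambda}\frac{r_\lambda r_\lambda^\top}{b_\lambda^2}+\sum_{\text{blocks }B}\begin{pmatrix}0&0\\0&H_B\end{pmatrix},
\]
and $\rho_n(P,\cP)=(e^\top\cI_n^{-1}e)^{1/2}$.
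\end{definition}

The number $\rho_n$ depends on $P$ only through its signature. The coarsest partition has $|\cP|\asymp L$. Its signature records the covariate contrasts at the cutoff and their total size at each level on each side. Finer partitions also record particular heaps, kinks or regions.

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] If $(P,\theta)$ satisfies Assumptions~\ref{as:1} and~\ref{as:2}, then $P(\tau\in\Chat)\ge1-\alpha$.
\item[(ii)] For every $P$ satisfying Assumptions~\ref{as:1}--\ref{as:3} and every partition $\cP$,
\[
P\Big(|\Chat|\le CL\,|\cP|^{1/2}\rho_n(P,\cP)\Big)\ge1-o(1).
\]
\item[(iii)] For every such $P$ and $\cP$ and every honest interval $C_n$, there is a law $P'$ that satisfies Assumptions~\ref{as:1}--\ref{as:3}, has the same $\cP$-signature as $P$, and obeys
\[
P'\Big(|C_n|\ge cL^{-1/2}\rho_n(P,\cP)\Big)\ge1-2\alpha-o(1).
\]
\end{itemize}
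\end{theorem}

Thus, whenever $|\cP|$ is at most a power of $\log n$, the optimal length over the laws with a given signature is $\rho_n$ up to logarithmic factors. The competitor in (iii) may be designed for that signature, whereas $\Chat$ depends on neither the signature nor the partition. We do not claim that the logarithmic factors are sharp. The constants in the tests are chosen for the proof and are too conservative for applied work.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:cover}, when $m\ge1$ the true $\theta$ is accepted with conditional probability at least $1-\alpha$. When $m=0$, coverage is certain. This proves (i).

Let $\theta'$ be accepted and $\vartheta=\theta'-\theta$. On the event of Proposition~\ref{prop:size}, each singleton contributes at most $CL$ to $\vartheta^\top\cI_n\vartheta$, because $b_\lambda^2\ge1/n$. Each block contributes at most $CL^2$, and $|\vartheta|\le2M$. Hence
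\begin{equation}\label{eq:ellipsoid}
\vartheta^\top\cI_n\vartheta\le CL^2|\cP|.
\end{equation}
The Cauchy--Schwarz inequality gives $|e^\top\vartheta|\le\rho_n(\vartheta^\top\cI_n\vartheta)^{1/2}$, which proves (ii).

Proposition~\ref{prop:construct} gives laws $P_\xi$ and $Q_\xi$, indexed by sign vectors $\xi$, that satisfy the assumptions. Each $P_\xi$ has effect $0$ and the signature of $P$. Each $Q_\xi$ has effect $\tau_*=cL^{-1/2}\rho_n$. Let $\bar P$ and $\bar Q$ be the averages over $\xi$ of the $n$-fold product laws. Honesty gives $\bar P(0\in C_n)\ge1-\alpha$ and $\bar Q(\tau_*\in C_n)\ge1-\alpha$. By Proposition~\ref{prop:tv}, the total variation distance between $\bar P$ and $\bar Q$ is $o(1)$. So $\bar P(|C_n|\ge\tau_*)\ge1-2\alpha-o(1)$, and the same bound holds for at least one $P_\xi$.
\end{proof}

\subsection{Consequences}

We now evaluate the length for smooth, rough and imbalanced covariates. Lemma~\ref{lem:wave} gives $|e^\top d_\lambda|\lesssim2^{-j/2}$, so
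\begin{equation}\label{eq:I11}
e^\top\cI_ne\lesssim1+\sum_j\frac{2^{-j}}{2^{-j(2k+1)}+1/n}\lesssim\eps_n^{-2}.
\end{equation}
Hence $\rho_n\gtrsim\eps_n$ for every signature, and the classical rate is the benchmark.

\subsubsection{Discussion of Smoothness}

Under smoothness conditions of the kind used by Kramer and Krei\ss{} (2023), validity in the larger model does not affect the rate.

\begin{corollary}\label{cor:smooth}
Let Assumptions~\ref{as:1}--\ref{as:3} hold for a fixed law. If $\mu_Z$ is continuous at zero and has $k$ bounded derivatives on each side, then $|\Chat|=O_P(\eps_n)$.
\end{corollary}

\begin{proof}
We can write $\mu_Z=A^\top D+g_Z$, where the first row of $A$ is zero and each component of $g_Z$ has finite norm $\|\cdot\|_k$. By Lemma~\ref{lem:bias}, $z_\lambda=A^\top d_\lambda+O(n^{-1/2})$ for $\lambda\in\Lambda_0$. So \eqref{eq:d} below gives $|d_\lambda^\top\{t'-t+A(\gamma'-\gamma)\}|=O_P(n^{-1/2})$ on $\Lambda_0$, uniformly over accepted $\theta'$. Apply Lemma~\ref{lem:extract} and use $2^{j_0/2}n^{-1/2}\asymp\eps_n$.
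\end{proof}

The smoothness of $\mu_Z$ can be dropped altogether at most cutoffs. To state this, fix any law of $(X,Z)$ such that, on $[-1,2]$, $X$ has a density bounded below and $\E(|Z|^2\mid X)$ is bounded. For a cutoff $x_0\in[0,1/2]$, apply the construction to $X-x_0$ and to any outcome for which Assumptions~\ref{as:1}--\ref{as:3} hold at that cutoff.

\begin{corollary}\label{cor:typical}
The following bounds hold uniformly over these outcomes and over the cutoffs outside an exceptional set, which does not depend on the outcome.
\begin{itemize}
\item[(a)] $|\Chat|=O_P(L^{1/2}\eps_n)$ outside a set of cutoffs of Lebesgue measure at most $kpR\,n^{-1/(2k+1)}$. Almost every cutoff is exceptional for only finitely many $n$.
\item[(b)] For each fixed $\eta\in(0,1)$, $|\Chat|=O_P(\eta^{-1/2}\eps_n)$ outside a set of cutoffs of measure at most $\eta$.
\end{itemize}
\end{corollary}

\begin{proof}
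Let $\theta'$ be accepted and $\delta=\gamma'-\gamma$. By \eqref{eq:d} and Lemma~\ref{lem:extract},
\begin{equation}\label{eq:reduce}
|e^\top(\theta'-\theta)|\le O_P(\eps_n)+C2^{j_0/2}\max_{\lambda\in\Lambda_0}|z_\lambda^\top\delta|.
\end{equation}
Group the cutoffs into residue classes modulo $2^{-j_0}$. In the original coordinates, all cutoffs of one class use the same cells and the same wavelets at the levels $j_0\le j<j_0+k$. Let $W_j$ index those of level $j$ whose interval $I_\lambda$ lies in $[-1/4,3/4)$. For each cutoff of the class, $W_j$ is contained in $\Lambda$ and contains the cutoff indices of level $j$. Each element of $W_j$ is a cutoff index for at most $R$ cutoffs of the class.

(a) Call a cutoff exceptional if some $z_\lambda$ with $\lambda\in\Lambda_0$ is not a combination of non-cutoff vectors of its level whose absolute coefficients sum to at most $p$. Among the vectors $z_\lambda$, $\lambda\in W_j$, choose a basis of their span with maximal volume, as in Auerbach's lemma. It has at most $p$ elements. By Cramer's rule, all the vectors have coordinates in $[-1,1]$ in this basis. So a cutoff can be exceptional only if one of the chosen indices is a cutoff index for it. Each class therefore has at most $kpR$ exceptional cutoffs, and integrating over the classes bounds their measure by $kpR\,2^{-j_0}$.

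At any other cutoff, \eqref{eq:a} for the non-cutoff indices gives $\max_{\Lambda_0}|z_\lambda^\top\delta|\lesssim(L/n)^{1/2}$. Insert this in \eqref{eq:reduce}. The exceptional set depends on $n$ only through $(j_0,J)$, and each $j_0$ occurs with boundedly many $J$. The last claim follows from the Borel--Cantelli lemma.

(b) For $\lambda\in W_j$ let $\ell_\lambda=z_\lambda^\top G_{W_j}^{+}z_\lambda$, where $+$ denotes the pseudoinverse. Then $\sum_{W_j}\ell_\lambda\le p$ and $(z_\lambda^\top\delta)^2\le\ell_\lambda\,\delta^\top G_{W_j}\delta$. Let $\ell(x_0)=\sum_{\Lambda_0}\ell_\lambda$. Its sum over a class is at most $kpR$, so $\ell(x_0)\le kpR\,2^{-j_0}/\eta$ outside a set of measure $\eta$. For large $n$ this bound is below $1/2$. Splitting $\delta^\top G_{W_j}\delta$ into its cutoff and non-cutoff terms then gives, at each of the $k$ levels,
\[
\sum_{\text{cutoff}}(z_\lambda^\top\delta)^2\le2\ell(x_0)\sum_{\text{non-cutoff}}(z_\lambda^\top\delta)^2.
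\]
The non-cutoff indices of a level form two blocks. By \eqref{eq:b}, the last sum is at most $C(2^{j_0}+L2^{j_0/2})/n\lesssim2^{j_0}/n$. Hence $\max_{\Lambda_0}|z_\lambda^\top\delta|\lesssim(\eta n)^{-1/2}$, and \eqref{eq:reduce} finishes the proof.
\end{proof}

\subsubsection{Discussion of Imbalanced Covariates}

A cutoff at which units sort may well be exceptional. Conventional adjustments can then be inconsistent. For example, let $Y=\tau\mathbf 1(X\ge0)+U$ and $Z=U+\text{error}$. Suppose that, given $X$, $U$ and the error are independent normal variables with variance one, the error has mean zero, and $\mu_U$ jumps by $\tau_Z$ at the cutoff. Then $\gamma=1$, but the regression of $Y$ on $Z$ given $X$ has slope $1/2$. The unadjusted jump is $\tau+\tau_Z$. After least squares adjustment, linear or flexible, it is $\tau+\tau_Z/2$.

The next result shows that the effect is recovered unless a combination of the covariates imitates the treatment.

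\begin{corollary}\label{cor:consistent}
Let a fixed law satisfy Assumption~\ref{as:1} and $\E(|V|^2\mid X)\le\sigma^2$, and let $X$ have a density of at least $c_0$ on $[-1,1]$. For $\vartheta\in\R^{k+p}$ put $h_\vartheta=(D^\top,\mu_Z^\top)\vartheta$.
\begin{itemize}
\item[(a)] Suppose that no $h_\vartheta$ with $e^\top\vartheta\ne0$ agrees almost everywhere with a function that is locally H\"older on $(-1,1)$ of every order below $k$. Then $|\Chat|\to0$ in probability.
\item[(b)] If some $h_\vartheta$ with $e^\top\vartheta\ne0$ has $\|h_\vartheta\|_k<\infty$, and the bounds in Assumption~\ref{as:1} are strict, then $\tau$ is not identified.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), it suffices to show that every bounded sequence $\vartheta_n$ satisfying \eqref{eq:a} has $e^\top\vartheta_n\to0$. Let $\vartheta$ be a limit point. By martingale convergence, $\bar\mu_Z\to\mu_Z$ boundedly and almost everywhere. For fixed $\lambda$, $w_\lambda\to\psi_\lambda$ uniformly. Thus $|\int h_\vartheta\psi_\lambda|\le C2^{-j(k+1/2)}$ for all wavelets of level $j\ge j_1$ supported in $[-1,1]$. The wavelet series of $h_\vartheta$ then converges locally in every H\"older norm of order below $k$, so $e^\top\vartheta=0$. For (b), the pair $(\theta+a\vartheta,\,g-ah_\vartheta)$ satisfies Assumption~\ref{as:1} for all small $a$.
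\end{proof}

Theorem~\ref{thm:main} also gives the speed. Let $p=1$ and $\mu_Z(x)=\tau_Z\mathbf 1(x\ge0)+\nu(x)$ with $\tau_Z\ne0$, so that $z_\lambda=\tau_Ze^\top d_\lambda+\nu_\lambda$. We consider two patterns, with constants independent of $n$.
\begin{itemize}
\item[(A)] \emph{An isolated singularity of order $0\le H<k$.} At every level beyond a fixed one, boundedly many $\nu_\lambda$ are nonzero, none of them at a cutoff index, and $\sum\nu_\lambda^2\asymp2^{-j(2H+1)}$. This models a jump ($H=0$) or a kink ($H=1$), such as the edge of a manipulation region. We use the coarsest partition in which these indices are singletons.
\item[(B)] \emph{Roughness of order $0<H<k$ everywhere.} We have $|\nu_\lambda|\lesssim2^{-j(H+1/2)}$, and $\sum\nu_\lambda^2\asymp2^{-2jH}$ on each side at every level beyond a fixed one. We use the coarsest partition.
\end{itemize}

\begin{corollary}\label{cor:rates}
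In both cases $|\cP|\asymp L$ and $\rho_n\asymp\eps_n+n^{-a}$, where
\[
a=\frac{k-H}{2k+1}\quad\text{in case (A)},\qquad a=\min\Big\{\frac{k-H}{2k},\ \frac{2(k-H)}{2k+2H+1}\Big\}\quad\text{in case (B)}.
\]
\end{corollary}

\begin{proof}
The non-cutoff indices contribute $A_n\gamma^2$ to $\theta^\top\cI_n\theta$, where in the two cases
\[
A_n\asymp\sum_j\frac{2^{-j(2H+1)}}{2^{-j(2k+1)}+1/n}\qquad\text{and}\qquad A_n\asymp\sum_j\Big(2^{-2j(k-H)}+\frac{2^{2jH}}n+\frac{2^{j(4H+1)}}{n^2}\Big)^{-1}.
\]
The terms rise and then fall geometrically, so each sum has the order $n^{2a}$ of its largest term. Moreover $\sum_{\text{cutoff}}\nu_\lambda^2/b_\lambda^2\lesssim n^{2(k-H)/(2k+1)}\lesssim A_n$. Therefore
\[
\theta^\top\cI_n\theta\asymp|\theta|^2+n^{2a}\gamma^2+\sum_{\text{cutoff}}b_\lambda^{-2}\{d_\lambda^\top(t+\tau_Z\gamma e)\}^2 .
\]
Now $\rho_n=\sup\{e^\top\theta:\theta^\top\cI_n\theta\le1\}$. On this ellipsoid $|\gamma|\lesssim n^{-a}$, and $|e^\top t+\tau_Z\gamma|\lesssim\eps_n$ by Lemma~\ref{lem:extract}. This gives the upper bound. For the lower bound, use \eqref{eq:I11} and the choice $t=-\tau_Z\gamma e$ with $\gamma=\pm cn^{-a}$.
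\end{proof}

Rougher covariates therefore give faster rates. A single further jump restores the classical rate up to logarithms, and so does roughness of order $H\le k/(2k+1)$. In case (B) the formula for $a$ changes at $H=k-1/2$. Beyond that point the term $|B|/n^2$ in $H_B$ binds, which is the cost of estimating the covariate curve.

\subsubsection{Sensitivity Analysis}

Kramer and Krei\ss{} (2023) write the jump of the outcome as an effect plus a confounding level $\Delta$, which the researcher must bound. Under Assumption~\ref{as:1}, if $\mu_Z$ has a jump $\tau_Z$, then $\Delta=\gamma^\top\tau_Z$. Corollaries~\ref{cor:consistent} and~\ref{cor:rates} say when, and how fast, this level can be learned from the data. If one also fears a confounding jump of size at most $\bar\Delta$ that the covariates do not track, one widens $\Chat$ by $\bar\Delta$ on each side. Theorem~\ref{thm:main}(i) makes this valid simultaneously for all correct bounds $\bar\Delta$, without undersmoothing.

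A normal limit can be restored as well. Take $k=3$ and case (A) with $H=0$, and let $\hat\gamma$ belong to any vector that passes (T1) and (T2). The bound \eqref{eq:ellipsoid} uses only these tests and gives $\hat\gamma-\gamma=O_P(L^{3/2}n^{-3/7})=o_P(n^{-2/5})$. The local linear estimators for $Y-Z\hat\gamma$ and $Y-Z\gamma$ differ by $\gamma-\hat\gamma$ times the estimated jump of $Z$. Whenever that estimate is bounded in probability, the two have the same limit law at rate $n^{-2/5}$.

\section{Statements Used in the Theorem}\label{sec:props}

The first two subsections analyze the interval. The last two provide the lower bound.

\subsection{Acceptance of the True Parameter}

Let $\mathcal E$ be the event that $m\ge1$ and both of the following hold. For each $\lambda\in\Lambda$, more than half of the $f\le F$ have $|\hat v_\lambda^{(f)}-v_\lambda|\le s$. For each block $B$, the matrix $S_B$ is $(B,f)$-compatible for more than half of the $f\le F$.

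\begin{proposition}\label{prop:cover}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Condition on the cell membership of all observations, and suppose $m\ge1$. Then $\mathcal E$ has probability at least $1-\alpha/(2n)$, and $\theta$ is accepted with probability at least $1-\alpha$.
\end{proposition}

\begin{proof}
The averages in different cells and folds are independent and unbiased for $\bar\mu_V$, with covariance at most $(\sigma^2/m)\Id$. Since the $w_\lambda$ are orthonormal step functions, for all real $a_\lambda$ and all $u$,
\begin{equation}\label{eq:white}
\mathrm{Var}\Big(\sum_\lambda a_\lambda u^\top\hat v_\lambda^{(f)}\Big)\le\frac{\sigma^2|u|^2}{Nm}\int\Big(\sum_\lambda a_\lambda w_\lambda\Big)^2=s_0^2|u|^2\sum_\lambda a_\lambda^2 .
\end{equation}
By Markov's inequality and Lemma~\ref{lem:gram}, each requirement in $\mathcal E$ holds for a given $f$ with probability at least $7/8$, independently over $f$. By Hoeffding's inequality, a given majority fails with probability at most $\exp(-F/4)$. There are at most $2N$ indices and $4N^2$ blocks. So $\mathcal E$ fails with probability at most $6N^2\exp(-F/4)\le\alpha/(2n)$. Markov's inequality also gives $\sum_{\Lambda_0}|\hat v_\lambda-v_\lambda|^2\le s_1^2$ with probability at least $1-\alpha/2$.

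Lemma~\ref{lem:bias}, applied to $Y-Z^\top\gamma$, yields for all indices and blocks
\begin{equation}\label{eq:true}
|u_\gamma^\top v_\lambda-d_\lambda^\top t|=|y_\lambda-r_\lambda^\top\theta|\le M_1b_\lambda,\qquad|u_\gamma|_{S_B}\le M_1b_B.
\end{equation}
Since $|u_\gamma|\le1+M$, the vector $\theta$ passes all three tests on the two events.
\end{proof}

\subsection{Size of the Accepted Set}

\begin{proposition}\label{prop:size}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. With probability $1-o(1)$, every $\theta'$ with $|\theta'|\le M$ that passes (T1) and (T2) satisfies, for all $\lambda\in\Lambda$ and all blocks $B$,
\begin{align}
|r_\lambda^\top\vartheta|&\le C\big(b_\lambda+(L/n)^{1/2}\big),\label{eq:a}\\
\delta^\top G_B\delta&\le C\big(b_B^2+L|B|^{1/2}/n\big),\label{eq:b}\\
\delta^\top H_B\delta&\le CL^2,\label{eq:c}
\end{align}
where $\vartheta=\theta'-\theta$ and $\delta=\gamma'-\gamma$. Moreover, uniformly over accepted $\theta'$,
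\begin{equation}\label{eq:d}
\max_{\lambda\in\Lambda_0}|r_\lambda^\top\vartheta|=O_P(n^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
By a Chernoff bound, all cell counts are at least $c_0n/(2N)$ with probability $1-o(1)$. Then $m\gtrsim n/(NF)$, so $s^2\lesssim L/n$ and $s_1^2\lesssim1/n$. We work on this event and on $\mathcal E$.

Any two majorities of the folds intersect. So for each $\lambda$ there is an $f$ for which the inequality in (T1) holds and $|\hat v_\lambda^{(f)}-v_\lambda|\le s$. Hence $|y_\lambda-r_\lambda^\top\theta'|\le M_1b_\lambda+2(1+M)s$. Together with \eqref{eq:true}, this proves \eqref{eq:a}. The same comparison with (T3) proves \eqref{eq:d}, because $b_\lambda\asymp n^{-1/2}$ and $\hat v_\lambda-v_\lambda=O_P(n^{-1/2})$ on $\Lambda_0$.

Fix a block and write $S=S_B$, $b=b_B$ and $\zeta=s^2|B|^{1/2}\ge s^2$. For some $f$, both $S$ and a matrix $S'$ with $|u_{\gamma'}|_{S'}\le M_1b$ are $(B,f)$-compatible. By \eqref{eq:compat},
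\begin{equation}\label{eq:two}
|u^\top(S-S')v|\le2\zeta|u||v|+s|u|\big(|v|_S+|v|_{S'}\big)+s|v|\big(|u|_S+|u|_{S'}\big).
\end{equation}
Take $u=v$ and let $x=\big||v|_S-|v|_{S'}\big|$. Then $(x-2s|v|)(|v|_S+|v|_{S'})\le2\zeta|v|^2$. The second factor is at least $x$, so $x\le2s|v|+(2\zeta)^{1/2}|v|$. Thus
\begin{equation}\label{eq:norms}
\big||v|_S-|v|_{S'}\big|\le4\zeta^{1/2}|v|\quad\text{for all }v.
\end{equation}
In particular $|u_{\gamma'}|_S\lesssim b+\zeta^{1/2}$. Since $\delta^\top G_B\delta=|u_\gamma-u_{\gamma'}|_S^2$, this and \eqref{eq:true} prove \eqref{eq:b}.

For \eqref{eq:c} we use the cross moments of the adjusted outcome with the covariates. Let $a$ be a unit eigenvector of $G_B$ with eigenvalue $\kappa$, and let $v=(0,a^\top)^\top$. Then $|v|_S=\kappa^{1/2}$ and
\[
\kappa\,a^\top\delta=v^\top Su_\gamma-v^\top S'u_{\gamma'}-v^\top(S-S')u_{\gamma'}.
\]
Bound the first two terms by the Cauchy--Schwarz inequality and the third by \eqref{eq:two}. With \eqref{eq:norms} and $s\le\zeta^{1/2}$, this gives
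\[
\kappa|a^\top\delta|\lesssim(b+s)\kappa^{1/2}+b\zeta^{1/2}+\zeta .
\]
If $\kappa\ge\zeta$, the middle term is at most the first. If $\kappa<\zeta$, then $\kappa|a^\top\delta|\le2M\zeta$ directly. In both cases
\[
\kappa^2(a^\top\delta)^2\lesssim(b+s)^2\kappa+\zeta^2\lesssim L^2\big(b^2\kappa+|B|/n^2\big).
\]
Divide by the last bracket and sum over an orthonormal eigenbasis to obtain \eqref{eq:c}.
\end{proof}

\subsection{Construction of the Least Favorable Laws}

We move $\theta$ in the direction of least information. Part of the resulting change in the outcome is absorbed into $g$. The rest is hidden by random signs.

\begin{proposition}\label{prop:construct}
Let $P$ and $\cP$ be as in Theorem~\ref{thm:main}(iii). There are a vector $\theta$ with $e^\top\theta=cL^{-1/2}\rho_n(P,\cP)$ and laws $P_\xi,Q_\xi$, $\xi\in\{-1,1\}^\Lambda$, such that $(P_\xi,0)$ and $(Q_\xi,\theta)$ satisfy Assumptions~\ref{as:1}--\ref{as:3} and each $P_\xi$ has the $\cP$-signature of $P$.
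\end{proposition}

\begin{proof}
Put $\eta=cL^{-1/2}$ and $\theta=(t^\top,\gamma^\top)^\top=\eta\,\cI_n^{-1}e/\rho_n$. Then $e^\top\theta=\eta\rho_n$ and $|\theta|^2\le\theta^\top\cI_n\theta=\eta^2$. For a block $B\in\cP$, let $a_1,\dots,a_p$ be orthonormal eigenvectors of $G_B$ with eigenvalues $\kappa_1,\dots,\kappa_p$, and let $\gamma_i=a_i^\top\gamma$. For singletons and blocks define
\[
\pi_\lambda=\frac{(r_\lambda^\top\theta)^2}{b_\lambda^2},\qquad\pi_{B,i}=\frac{\gamma_i^2\kappa_i^2}{b_B^2\kappa_i+|B|/n^2}.
\]
All these numbers together sum to at most $\eta^2$.

\emph{The covariates.} Split each block into sets $B_1,\dots,B_p$ with $|B_i|\ge|B|/(2p)$. Let $z_\lambda^\xi=\xi_\lambda(\kappa_i/|B_i|)^{1/2}a_i$ for $\lambda\in B_i$, and $z_\lambda^\xi=z_\lambda$ for singletons. The step function $\mu_\xi=\sum_\Lambda z_\lambda^\xi w_\lambda$ has exactly the signature of $P$, for every $\xi$. By Lemma~\ref{lem:wave}(d),
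\begin{equation}\label{eq:expand}
D(x_N)^\top t+\mu_\xi(x)^\top\gamma=\tilde D(x_N)^\top t+\sum_\Lambda c_\lambda w_\lambda(x),
\end{equation}
where $c_\lambda=r_\lambda^\top\theta$ for singletons and $c_\lambda=\xi_\lambda\gamma_i(\kappa_i/|B_i|)^{1/2}$ for $\lambda\in B_i$.

\emph{The absorbed part.} Call a singleton of level $j$ absorbed if $2^{-j(2k+1)}\ge1/n$. Call the indices in $B_i$ absorbed if $|B|2^{-j(2k+1)}\kappa_i\ge\kappa_i/n+|B|/n^2$. An absorbed index satisfies $c_\lambda^2\le4p\,\pi\,2^{-j(2k+1)}$, where $\pi$ is the corresponding $\pi_\lambda$ or $\pi_{B,i}$. The remaining singletons and sets $B_i$ satisfy, respectively,
\begin{equation}\label{eq:remaining}
nc_\lambda^2\le2\pi_\lambda,\qquad\gamma_i^2\kappa_i^2\le2\pi_{B,i}\big(\kappa_i/n+|B|/n^2\big).
\end{equation}
Define
\[
g_\xi=-\tilde D^\top t-\sum_{\text{absorbed}}c_\lambda\tilde w_\lambda .
\]
Let $\Pi_j$ be the sum of the numbers $\pi$ at level $j$. By Lemma~\ref{lem:wave}(c) and (d),
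\[
\|g_\xi\|_k\lesssim\eta+\sum_{j<J}\Pi_j^{1/2}\lesssim\eta J^{1/2}.
\]
This is at most $M$ if the constant $c$ in $\eta$ is small.

\emph{The laws.} Let $X$ be uniform on $[-1,1)$, and let $(\epsilon_Y,\epsilon_Z^\top)^\top\sim\mathcal N(0,\sigma^2\Id/4)$ be independent of $X$. Under both laws, $Z=\mu_\xi(X)+\epsilon_Z$. Under $P_\xi$ let $Y=\epsilon_Y$. Under $Q_\xi$ let
\[
Y=D(X)^\top t+\mu_\xi(X)^\top\gamma+g_\xi(X)+\epsilon_Y .
\]
Assumptions~\ref{as:1} and~\ref{as:3} hold by construction. The function $D^\top t+g_\xi$ is Lipschitz on each side of zero. So \eqref{eq:expand} shows that under $Q_\xi$, uniformly in $x$ and $\xi$,
\begin{equation}\label{eq:meanY}
\mu_Y(x)=\sum_{\text{remaining}}c_\lambda w_\lambda(x)+O(1/N).
\end{equation}
The sum is constant on cells, and so is $\mu_\xi$. Hence Assumption~\ref{as:2} holds for large $n$.
\end{proof}

\subsection{Distance Between the Mixtures}

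\begin{proposition}\label{prop:tv}
For the laws constructed above, the total variation distance between the averages of $P_\xi^{\otimes n}$ and of $Q_\xi^{\otimes n}$ over uniform $\xi$ is $o(1)$.
\end{proposition}

\begin{proof}
We first reduce to a Gaussian sequence model. Deleting the remainder in \eqref{eq:meanY} changes each $Q_\xi^{\otimes n}$ by a Kullback--Leibler divergence $O(n/N^2)=o(1)$. So we may assume that all conditional means are constant on cells. With probability $1-o(1)$, no cell receives more than $m_+=\lceil n/N\rceil$ observations. On that event the sample can be generated from $m_+$ observations per cell by a randomization that does not depend on the law. It therefore suffices to bound the distance in this larger experiment, in which the cell averages are sufficient.

Expand the averages in an orthonormal basis of step functions that contains $(w_\lambda)_{\lambda\in\Lambda}$. The coefficients are observed with independent $\mathcal N(0,\Id/n_1)$ errors, where $n_1=4Nm_+/\sigma^2\asymp n$. Both mixtures are products over the basis, and only the factors of the remaining indices differ. We bound the $\chi^2$-divergence of each such factor of the second mixture from that of the first.

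For a remaining singleton, $1+\chi^2=\exp(n_1c_\lambda^2)\le\exp(C\pi_\lambda)$ by \eqref{eq:remaining}. For $\lambda$ in a remaining set $B_i$, only the outcome and the $a_i$-component of the covariates carry signal. After multiplication by $n_1^{1/2}$ they form the pair in Lemma~\ref{lem:chi}, with slope $\gamma_i$ and $\beta^2=n_1\kappa_i/|B_i|$. By \eqref{eq:remaining} and $|B_i|\asymp|B|$,
\[
\frac{\gamma_i^2\beta^4}{1+\beta^2}\le\frac{C\pi_{B,i}}{|B_i|}.
\]
For large $n$ this is at most $1/2$, and $|\gamma_i|\le\eta\le1$. The lemma gives $1+\chi^2\le\exp(C\pi_{B,i}/|B_i|)$. Multiplying over all indices, the divergence between the mixtures is at most $\exp(C\eta^2)-1=o(1)$.
\end{proof}

\appendix

\section{Properties of the Contrasts}

\begin{lemma}\label{lem:wave}
\begin{itemize}
\item[(a)] The $w_\lambda$ are orthonormal in $L^2(\R)$, and $w_\lambda$ vanishes outside $I_\lambda$. Hence $\int|w_\lambda|\le(R2^{-j})^{1/2}$.
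\item[(b)] $\int w_\lambda(x)q(x_N)\,dx=0$ for all polynomials $q$ of degree below $k$. Hence $d_\lambda=0$ unless $\lambda$ is a cutoff index.
\item[(c)] At each level $j\ge j_1$, $\|\sum_lc_l\tilde w_{(j,l)}\|_k\le C2^{j(k+1/2)}\max_l|c_l|$.
\item[(d)] On $[-1,1)$ we have $D(x_N)=\tilde D(x_N)+\sum_\Lambda d_\lambda w_\lambda(x)$, where each component of $\tilde D$ has norm $\|\cdot\|_k$ at most $C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\phi_{j,l}(x)=2^{j/2}\phi(2^jx-l)$. The map $\phi_{J,i}\mapsto N^{1/2}\mathbf 1_{[i/N,(i+1)/N)}$ extends to an isometry $\mathcal U$ from the closed span of the $\phi_{J,i}$ onto the square integrable step functions. For $j<J$, the refinement equations express $\psi_\lambda$ through those $\phi_{J,i}$ whose support lies in the closure of $I_\lambda$. The coefficients are $\int\psi_\lambda\phi_{J,i}=N^{-1/2}\tilde w_\lambda(i/N)$. Thus $\mathcal U\psi_\lambda=w_\lambda$, which proves (a).

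The integral in (b) equals $\int\psi_\lambda(x)\sum_iq(i/N)\phi(Nx-i)\,dx$. The inner sum is a polynomial of degree below $k$, by the polynomial reproduction property of $\phi$. So the integral vanishes.

For (c), the derivatives of $\tilde w_\lambda$ up to order $k$ are bounded by $C2^{j(k+1/2)}$, and at most $2R$ functions of one level are nonzero at any point.

For (d), the functions $\mathcal U\phi_{j_1,l}$ and $w_{(j,l)}$, with $j_1\le j<J$ and $l\in\mathbb Z$, form an orthonormal basis of the step functions. Their supports are compact, so the expansion of $D(x_N)$ is a finite sum at each point. By (b), only the wavelets with $-R<l<0$ contribute, and their indices lie in $\Lambda$. On $[-1,1]$, boundedly many scaling functions contribute, with bounded coefficients. Finally, $\mathcal U\phi_{j_1,l}(x)$ is the value at $x_N$ of $\int\phi_{j_1,l}(\cdot+u/N)\phi(u)\,du$, whose norm $\|\cdot\|_k$ is bounded.
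\end{proof}

\begin{lemma}\label{lem:bias}
There is a constant $c_k$, depending only on $k$ and $R$, with the following property. Suppose that all cells have positive probability and that $\mu_A=D^\top t+g$ with $|t|\le M'$ and $\|g\|_k\le M'$. Then every set $B\subset\Lambda$ of indices of one level satisfies
\[
\sum_{\lambda\in B}\Big(\int w_\lambda\bar\mu_A-d_\lambda^\top t\Big)^2\le(c_kM'b_B)^2 .
\]
\end{lemma}

\begin{proof}
The function $\mu_A$ is Lipschitz on each cell with constant $(1+k^{3/2})M'$. So $\bar\mu_A(x)=D(x_N)^\top t+g(x_N)+h(x)$ with $|h|\le(1+k^{3/2})M'/N$. By Bessel's inequality and $N^2\ge n$, we have $\sum_B(\int w_\lambda h)^2\le2(1+k^{3/2})^2M'^2/n$. On $I_\lambda$, the function $g$ is within $M'(R2^{-j})^k$ of a polynomial of degree below $k$. By Lemma~\ref{lem:wave}(a) and (b), $|\int w_\lambda(x)g(x_N)\,dx|\le M'(R2^{-j})^{k+1/2}$. Combine the two bounds.
\end{proof}

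\begin{lemma}\label{lem:extract}
For large $n$ and all $t\in\R^k$, we have $|e^\top t|\le C2^{j_0/2}\max_{\lambda\in\Lambda_0}|d_\lambda^\top t|$.
\end{lemma}

\begin{proof}
Number the entries of $d_\lambda$ and $t$ by the powers $i=0,\dots,k-1$, and let $A_{il}=\int_0^\infty x^i\psi(x-l)\,dx$. Since $N2^{-j_0}\to\infty$, for $0\le j<k$ and $-R<l<0$,
\[
2^{j_0(i+1/2)}d_{(j_0+j,l),i}\longrightarrow2^{-j(i+1/2)}A_{il}.
\]
We claim that the limit matrix, with rows $(j,l)$ and columns $i$, has full column rank. If it annihilates $(c_i)$, the Vandermonde determinant gives $c_iA_{il}=0$ for all $i$ and $l$. Suppose that $A_{il}=0$ for some $i$ and all $-R<l<0$. The same holds for the other $l$ by the support and vanishing moments of $\psi$. By homogeneity, all wavelet coefficients of $x^i\mathbf 1(x\ge0)$ then vanish. This function would be a locally finite combination of translates of $\phi$, hence of class $C^k$, which is false. So $(c_i)=0$.

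The smallest singular value of the rescaled matrix is therefore bounded below for large $n$. Apply this to the vector $(2^{-j_0i}t_i)_i$.
\end{proof}

\section{Two Probability Bounds}

\begin{lemma}\label{lem:gram}
In the setting of Proposition~\ref{prop:cover}, $S_B$ is $(B,f)$-compatible with probability at least $7/8$.
\end{lemma}

\begin{proof}
Let $q=p+1$, and let $\Theta$ be the $|B|\times q$ matrix with rows $v_\lambda^\top$. Let $E_1$ and $E_2$ be the independent, centered errors of its estimates from folds $f$ and $F+f$. Then $S_B=\Theta^\top\Theta$ and
\[
\widehat S_B^{(f)}-S_B=E_1^\top\Theta+\Theta^\top E_2+E_1^\top E_2.
\]
Let $\Pi$ be the orthogonal projection onto the column space of $\Theta$, which has rank at most $q$. With $\|\cdot\|$ the Frobenius norm,
\[
|u^\top E_1^\top\Theta v|\le\|\Pi E_1\|\,|u||v|_{S_B},\qquad|u^\top\Theta^\top E_2v|\le\|\Pi E_2\|\,|v||u|_{S_B}.
\]
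By \eqref{eq:white}, $\E\|\Pi E_i\|^2\le q^2s_0^2$. Conditioning on $E_1$ and using \eqref{eq:white} twice gives $\E\|E_1^\top E_2\|^2\le q^2|B|s_0^4$. Since $s=8qs_0$, each of the events $\|\Pi E_1\|>s$, $\|\Pi E_2\|>s$ and $\|E_1^\top E_2\|>s^2|B|^{1/2}$ has probability at most $1/64$. Outside them, \eqref{eq:compat} holds.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $\xi$ be a uniform sign and $\epsilon,\epsilon'$ standard normal, all independent, and let $z=\beta\xi+\epsilon$. Let $P_0$ be the law of $(\epsilon',z)$ and $P_1$ the law of $(\gamma\beta\xi+\epsilon',z)$. If $|\gamma|\le1$ and $u:=\gamma^2\beta^4/(1+\beta^2)\le1/2$, then $\chi^2(P_1\|P_0)\le10u$.
\end{lemma}

\begin{proof}
Let $x=\gamma^2\beta^2$. If $\beta^2\le1$, then $x^2\le\gamma^2\beta^4\le2u$. Otherwise $x\le2u\le1$. In both cases $x^2\le2u\le1$.

The likelihood ratio at $(y,z)$ is $\E\{\exp(\gamma\beta\xi y-x/2)\mid z\}$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $z$. Squaring the ratio and integrating gives
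\[
1+\chi^2=\E\exp(x\xi\xi')=\cosh x+\E(\xi\xi')\sinh x .
\]
Since $\E(\xi\mid z)=\tanh(\beta z)$,
\[
\E(\xi\xi')=\E\tanh^2(\beta z)\le\min\{1,\beta^2(1+\beta^2)\}\le\frac{4\beta^2}{1+\beta^2}.
\]
On $[0,1]$ we have $\cosh x\le1+x^2$ and $\sinh x\le2x$. Hence $\chi^2\le2u+8u$.
\end{proof}

\end{document}
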